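# Efficient Locally Private Estimation of a Gaussian Mean over Exponentially Large Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign mechanism is optimal for estimating a Gaussian mean $\theta$ under $\epsilon$-local differential privacy with $\epsilon\le1.04$, but it can only be used once $\theta$ has been located. We ask how large the range of $\theta$ may be before locating it costs any efficiency, and we answer this exactly for ranges $[-e^{\rho n},e^{\rho n}]$, where $n$ is the number of agents. If each agent speaks once, efficiency is impossible for every $\rho>0$. If agents may be queried again, with the same total privacy guarantee, the search is free up to an explicit critical exponent, which behaves like $(1-\log^22)\,\epsilon^2/8$ as $\epsilon\to0$. For every $\epsilon$ we also find the critical exponent for consistency. At high privacy it is twice as large for fully interactive as for sequential protocols. The proofs reduce arbitrary protocols to a two-dimensional control problem, which we solve explicitly.

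## 1 Introduction

Each of $n$ agents holds an independent observation $X_i\sim P_\theta=N(\theta,1)$, and $\theta$ is to be estimated under $\epsilon$-local differential privacy (LDP). Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$t=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad I_\epsilon=\frac{2t^2}{\pi},\qquad\text{so that}\quad e^\epsilon=\frac{1+t}{1-t}.$$
The *sign mechanism* at $\tilde\theta$ turns $x$ into $Z\in\{-1,1\}$ with $P(Z=z\mid x)=\frac12(1+tz\operatorname{sgn}(x-\tilde\theta))$. Kalinin and Steinberger (2025) proved that for $\epsilon\le1.04$ the largest Fisher information of an $\epsilon$-LDP mechanism is $I_\epsilon$, attained by the sign mechanism at $\theta$.

They point out that their estimator does not converge uniformly in $\theta$. In their experiments, 15,000 agents are set aside to locate $\theta$ in $[0,128]$, and these agents take no part in the final, efficient stage. We ask whether such a loss is necessary. *How large can the range of $\theta$ be if the variance $1/I_\epsilon$ is to be attained uniformly over it?*

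The answer depends on whether agents can speak more than once. A **protocol** starts with a public random seed $Z_0$, independent of the data. At step $k=1,\dots,N$, the history $T_{k-1}=(Z_0,\dots,Z_{k-1})$ determines an agent $i_k$, who publishes $Z_k\sim Q_k(\cdot\mid x_{i_k},T_{k-1})$. All $Z_k$ take values in standard Borel spaces, and $N$ is an arbitrary finite number. The protocol is $\epsilon$-LDP if the whole transcript $T=T_N$ satisfies
$$P(T\in A\mid x_1,\dots,x_n)\le e^\epsilon P(T\in A\mid x_1',\dots,x_n')$$
for all events $A$ and all inputs that differ in one coordinate. Such protocols are called **fully interactive**. A protocol is **sequential** if no agent speaks twice.

A *procedure* consists of an $\epsilon$-LDP protocol and an estimator $\hat\theta_n(T)$ for every $n$. For $\rho>0$ let $\Theta_n=[-e^{\rho n},e^{\rho n}]$. A procedure is **consistent at $\rho$** if $\hat\theta_n-\theta_n\to0$ in probability along every sequence of true means $\theta_n\in\Theta_n$. It **has variance $v$ at $\rho$** if, along every such sequence,
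$$\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}N(0,v).$$
It is **efficient at $\rho$** if this holds with $v=1/I_\epsilon$.

Let $\psi(x)=x-1-\log x$. Let $p\in(0,1)$ and $q=1-p$ be the unique solution of
$$p^{1-t}+q^{1+t}=1\tag{1}$$
(see Appendix A.2), and define
$$C_{\rm eff}=p\,\psi(1+t)+q\,\psi(1-t)+t\,(q\log q-p\log p).$$
This constant is positive. Our main result identifies it as the critical exponent.

**Theorem 1.** *Let $0<\epsilon\le1.04$.*

1. *No sequential procedure is efficient at any $\rho>0$.*
2. *If $\rho<C_{\rm eff}$, some fully interactive procedure is efficient at $\rho$. The number of messages per agent can be bounded independently of $n$.*
3. *If $\rho>C_{\rm eff}$, no fully interactive procedure is efficient at $\rho$.*

The same method gives the largest range on which $\theta$ can be estimated at all. Put
$$C_{\rm seq}=\psi\Big(\frac{\epsilon}{e^\epsilon-1}\Big),\qquad C_{\rm full}=\frac{(e^\epsilon-1-\epsilon)(e^{-\epsilon}-1+\epsilon)}{e^\epsilon+e^{-\epsilon}-2}.$$

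**Theorem 2.** *Let $\epsilon>0$. If $\rho<C_{\rm full}$, some fully interactive procedure has finite variance at $\rho$. If $\rho>C_{\rm full}$, none is consistent at $\rho$. The same statements hold for sequential procedures with $C_{\rm seq}$ in place of $C_{\rm full}$, and $C_{\rm seq}<C_{\rm full}$.*

The four critical exponents compare as follows.

| Goal | Protocols | Exponent | $\epsilon\to0$ | $\epsilon=0.5$ | $\epsilon=1$ |
|---|---|---|---|---|---|
| efficiency | sequential | $0$ | $0$ | $0$ | $0$ |
| efficiency | fully interactive | $C_{\rm eff}$ | $\sim(1-\log^22)\,\epsilon^2/8$ | $0.0157$ | $0.0569$ |
| consistency | sequential | $C_{\rm seq}$ | $\sim\epsilon^2/8$ | $0.0311$ | $0.1233$ |
| consistency | fully interactive | $C_{\rm full}$ | $\sim\epsilon^2/4$ | $0.0621$ | $0.2433$ |

The efficient procedure has three stages.

1. All but $o(n)$ agents search for a cell of length $n$ that contains $\theta$. Afterwards, the likelihood of each agent's messages is proportional to a function $r(x)$ that equals $1$ on the selected cell and lies in $[1-t,1+t]$ everywhere.
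2. The other $o(n)$ agents produce a consistent estimate $\tilde\theta$.
3. The agents of the first stage speak again. Those whose observation lies in the selected cell apply the sign mechanism at $\tilde\theta$, *with the full privacy parameter $\epsilon$*. The others publish a fair coin.

After the last message, the likelihood is proportional to $1\pm t$ inside the cell and to $r(x)$ outside. The whole transcript is therefore still $\epsilon$-LDP. With high probability every observation lies in the cell, so no Fisher information is lost. The main work is to find the most informative search that obeys the constraint in the first stage, and to show that no protocol of any other form does better.

Our last result measures the loss of sequential procedures.

**Theorem 3.** *Let $\epsilon>0$ and $0<\rho<C_{\rm seq}$. The infimum $v_{\rm seq}(\rho)$ of the variances of sequential procedures at $\rho$ satisfies*
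$$1-\frac{\rho}{C_{\rm seq}}\le\frac1{I_\epsilon\,v_{\rm seq}(\rho)}\le\frac1{(1-t)^2}-\frac{2\rho}{t^2}.$$

If $\rho/C_{\rm seq}$ is held fixed and $\epsilon\to0$, the two bounds have the same limit. At high privacy, setting agents aside for the search is thus optimal among sequential procedures. Just below $C_{\rm eff}$ it inflates the variance by a factor close to $1/\log^22\approx2.08$, which full interaction removes.

### 1.1 Related Literature

Steinberger (2024) developed the efficiency theory for sequential LDP protocols. Kalinin and Steinberger (2025) solved the resulting optimization problem for the Gaussian mean, and Amorino and Gloter (2025, 2026) study it for general models. These works optimize the information at a fixed parameter value. Our Lemma 4 is a stability version of the dual inequality of Kalinin and Steinberger, and it uses their dual solution.

The dependence on the range has been studied up to constant or logarithmic factors. Gaboardi et al. (2019) locate a Gaussian mean by private search. Joseph et al. (2019a) obtain the rate $1/(\epsilon\sqrt n)$ when $\log|\theta|=O(n\epsilon^2/\log n)$. Aamand et al. (2025) find the optimal order of dependence on the domain size for sequential quantile estimation. The constant $C_{\rm seq}$ is not new. It is the large-alphabet limit of the maximal mutual information of an LDP channel (Wang et al., 2016), and the maximal divergence of a bounded-range mechanism (Dong et al., 2020). We include the sequential half of Theorem 2 for comparison. To our knowledge, the thresholds $C_{\rm eff}$ and $C_{\rm full}$ are new.

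Joseph et al. (2019b, 2020) separated full from sequential interaction, using problems of pointer-chasing type. The device of letting unconcerned agents answer with a fair coin appears in their work. For mean estimation, Duchi and Rogers (2019) and Barnes et al. (2020) proved lower bounds under full interaction that have the same order as the sequential ones. The decomposition of Fisher information in Lemma 3 follows Barnes et al.

Describing the value of unlimited interaction by an extremal function with concavity properties is an idea of Ma and Ishwar (2013) and Braverman et al. (2013), akin to Burkholder's method for martingale inequalities. Our queries use Shannon's random coding with randomly rotated densities on a circle, as in the wheel mechanism of Wang et al. (2020).

## 2 Proof of main results

### 2.1 The impossibility statements

Throughout this subsection, $\theta$ has the uniform law $\pi$ on $\Theta_n$. The expectation $\mathbb E$ and the mutual information $\mathrm{MI}$ refer to the joint law of $\theta$, the data and $T$.

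#### 2.1.1 The state of an agent

Let $\nu$ be the law of $T$ when all inputs are $0$. By privacy, the law of $T$ under any input is equivalent to $\nu$. Let $f_{i,k}(x)$ be the product, over the steps $l\le k$ with $i_l=i$, of jointly measurable versions of
$$\frac{dQ_l(\cdot\mid x,T_{l-1})}{dQ_l(\cdot\mid 0,T_{l-1})}(Z_l).$$
Then $\prod_if_{i,k}(x_i)$ is the $\nu$-density of $T_k$ under the input $(x_1,\dots,x_n)$. For each $x$, the process $k\mapsto f_{i,k}(x)$ is a $\nu$-martingale that starts at $1$ and moves only when agent $i$ speaks. We have $f_{i,k}(0)=1$, and privacy gives $f_{i,k}(x)\le e^\epsilon f_{i,k}(x')$ almost surely for all $x,x'$.

With essential bounds taken with respect to Lebesgue measure, define
$$F_{i,k}=\operatorname*{ess\,sup}_xf_{i,k}(x),\qquad G_{i,k}=\operatorname*{ess\,inf}_xf_{i,k}(x),\qquad f^\theta_{i,k}=\int f_{i,k}\,dP_\theta .$$
By Fubini's theorem, these lie in $[e^{-\epsilon},e^\epsilon]$ and satisfy $G\le f^\theta\le F\le e^\epsilon G$. Under $\nu$, $F$ is a submartingale and $G$ is a supermartingale. The density of $T_k$ given $\theta$ is $\prod_if^\theta_{i,k}$.

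The final **state** of agent $i$ is
$$(a_i,b_i)=\frac{(F_{i,N},G_{i,N})}{f^\theta_{i,N}}\ \in\ \Delta:=\{(a,b):b\le1\le a\le e^\epsilon b\}.$$
The triangle $\Delta$ has vertices $(1,1)$, $(e^\epsilon,1)$ and $(1,e^{-\epsilon})$. A silent agent has state $(1,1)$. The sign mechanism at $\theta$ leads to the state $s^*=(1+t,1-t)$, which is a corner of the square
$$\Gamma=[1,1+t]\times[1-t,1]\subset\Delta .$$

Let $D$ be $\Delta$ or $\Gamma$. We call $V:D\to\mathbb R$ **admissible** if

* (A1) $V$ is concave;
* (A2) $V$ is nonincreasing in $a$ and nondecreasing in $b$;
* (A3) for each $s\in D$, the function $\xi\mapsto V(\xi s)-\log\xi$ is concave on $\{\xi:\xi s\in D\}$.

#### 2.1.2 Bounding the mutual information

**Lemma 1.** *If $V$ is continuous and admissible on $\Delta$, then every $\epsilon$-LDP protocol satisfies*
$$\mathrm{MI}(\theta;T)\le\sum_{i=1}^n\big(V(1,1)-\mathbb EV(a_i,b_i)\big).$$

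*Proof.* On the cone $\{0<G\le f\le F\le e^\epsilon G\}$ put
$$W(F,G,f)=fV(F/f,G/f),\qquad \widetilde W(F,G,f)=W(F,G,f)+f\log f.$$
The perspective of a concave function is concave. Hence $W$ is concave by (A1), and $\widetilde W$ is concave in $f$ by (A3). By (A2), $W$ is nonincreasing in $F$ and nondecreasing in $G$.

Fix $i$ and drop it from the notation. Let $\mu_k(d\theta)=\prod_{j\ne i}f^\theta_{j,k}\,\pi(d\theta)$, let $m_k$ be its total mass, and let $\bar f_k=m_k^{-1}\int f^\theta_k\,d\mu_k$. Define
$$H_k=\int f^\theta_k\log\frac{f_k^\theta}{\bar f_k}\,d\mu_k$$
and
$$\Lambda_k=m_kW(F_k,G_k,\bar f_k)-H_k=m_k\widetilde W(F_k,G_k,\bar f_k)-\int f_k^\theta\log f_k^\theta\,d\mu_k .\tag{2}$$
Then $\Lambda_0=V(1,1)$. We examine step $k+1$ under $\nu$, conditionally on $T_k$.

*Another agent speaks.* Then $F,G,f^\theta$ do not move, while integrals of fixed functions against $\mu$ keep their conditional means. In the second expression in (2), the first term is a concave function of $(m,m\bar f)$ and the second is linear in $\mu$. So $\Lambda$ does not increase in conditional mean.

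*Agent $i$ speaks.* Then $\mu$ does not move and $\bar f$ keeps its conditional mean. The conditional mean of $F$ does not decrease, and that of $G$ does not increase. By Jensen's inequality and monotonicity, $mW$ does not increase in conditional mean. Put $L^\theta=f^\theta_{k+1}/f^\theta_k$ and $\bar L=\bar f_{k+1}/\bar f_k$. Since $L^\theta$ has conditional mean $1$,
$$\mathbb E_\nu[H_{k+1}-H_k\mid T_k]=\mathbb E_\nu\Big[\int f^\theta_{k+1}\log\frac{L^\theta}{\bar L}\,d\mu_k\ \Big|\ T_k\Big].$$
Here $L^\theta$ and $\bar L$ are the conditional densities of $Z_{k+1}$ given $(\theta,T_k)$ and given $T_k$. The integral of this expression over $\{i_{k+1}=i\}$ is therefore the contribution of that event to $\mathrm{MI}(\theta;Z_{k+1}\mid T_k)$.

Summing over $k$, the total contribution of agent $i$ to the chain rule for $\mathrm{MI}(\theta;T)$ is at most $V(1,1)-\mathbb E_\nu\Lambda_N$. Concavity of $\widetilde W$ in $f$ gives $\Lambda_N\ge\int W(F_N,G_N,f^\theta_N)\,d\mu_N$. The $\nu$-expectation of the right side is $\mathbb EV(a_i,b_i)$. ∎

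**Lemma 2.** *For every sequential $\epsilon$-LDP protocol and every $M>0$,*
$$\mathrm{MI}(\theta;T)\le\sum_{i=1}^n\mathbb E\,\psi(b_i/M).$$

*Proof.* Suppose that agent $i$ speaks at step $k+1$, and let $g=\mathbb E_\nu[G_{i,k+1}\mid T_k]$. The message has conditional density $f^\theta_{i,k+1}$, so $\mathbb E[b_i\mid\theta,T_k]=g$. The function $G_{i,k+1}/g$ is a conditional density that does not depend on $\theta$. Mutual information is at most the mean divergence from any such density. Given $T_k$, the step thus contributes at most $\mathbb E[\log g-\log b_i\mid T_k]$. Since $\log g\le\log M+g/M-1$, this is at most $\mathbb E[\psi(b_i/M)\mid T_k]$. Silent agents contribute nothing, and $\psi\ge0$. ∎

Suppose now that a procedure is consistent at $\rho$. The event $|\hat\theta_n-\theta|\le1$ has probability $1-o(1)$ under the joint law of $(\theta,T)$. Under the product of the marginals its probability is at most $e^{-\rho n}$. Data processing yields Fano's bound
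$$\mathrm{MI}(\theta;T)\ge(\rho-o(1))\,n.\tag{3}$$

For sequential protocols, take $M_\epsilon=(1-e^{-\epsilon})/\epsilon$. The convex function $b\mapsto\psi(b/M_\epsilon)$ equals $C_{\rm seq}$ at both ends of $[e^{-\epsilon},1]$. Lemma 2 and (3) give $\rho\le C_{\rm seq}$.

For general protocols, take
$$V_{\rm full}(a,b)=C_{\rm full}-\frac{\psi(e^{-\epsilon})\psi(a)+\psi(e^\epsilon)\psi(b)}{\psi(e^{-\epsilon})+\psi(e^{\epsilon})}.$$
This function satisfies (A1) and (A2), and $V_{\rm full}(\xi s)-\log\xi$ is affine in $\xi$. It equals $C_{\rm full}$ at $(1,1)$ and vanishes at the other two vertices, so it is nonnegative on $\Delta$. Lemma 1 and (3) give $\rho\le C_{\rm full}$. This proves the impossibility statements of Theorem 2.

#### 2.1.3 Efficiency determines the final state

Let $S_i=\partial_\theta\log f^\theta_{i,N}=\mathbb E[X_i-\theta\mid\theta,T]$.

**Lemma 3.** *If a procedure has variance $v$ at $\rho$, then $\liminf_n\frac1n\sum_i\mathbb ES_i^2\ge1/v$.*

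*Proof.* The score of $T$ is $\sum_iS_i$. Given $(\theta,T)$, the $X_i$ are independent, because their joint density is a product. Hence $\mathbb E[S_iS_j\mid\theta]=\mathbb E[(X_i-\theta)(X_j-\theta)\mid\theta]=0$ for $i\neq j$. The Fisher information of $T$ is thus $\mathcal I_n(\theta)=\sum_i\mathbb E[S_i^2\mid\theta]$.

Let $\mathsf p_\theta$ be the density of $T$, fix $h>0$, and let $\delta=h/\sqrt n$. By the Cauchy–Schwarz inequality,
$$\int(\sqrt{\mathsf p_{\theta+\delta}}-\sqrt{\mathsf p_\theta})^2d\nu\le\frac\delta4\int_\theta^{\theta+\delta}\mathcal I_n(u)\,du .$$
If $\theta_n$ and $\theta_n+\delta$ lie in $\Theta_n$, then $\sqrt n(\hat\theta_n-\theta_n)$ tends to $N(0,v)$ and $N(h,v)$ under these two means. Hellinger distance contracts under statistics and is weakly lower semicontinuous. So the left side is at least $2(1-e^{-h^2/(8v)})-o(1)$, uniformly over such $\theta$. Averaging over $\theta$ gives
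$$\frac{h^2}4\liminf_n\frac{\mathbb E\,\mathcal I_n(\theta)}n\ge2\big(1-e^{-h^2/(8v)}\big).$$
Now let $h\to0$. ∎

Define $y_i\in[-1,1]$ by $b_i=(1-t)/(1+ty_i)$. The conditional density of $X_i-\theta$ given $(\theta,T)$ lies between $b_i\phi$ and $e^\epsilon b_i\phi$. It therefore has the form
$$\frac{1+th_i(x)}{1+ty_i}\,\phi(x),\qquad |h_i|\le1,\qquad\int h_i\phi=y_i.\tag{4}$$
The next lemma is proved in Appendix A.1.

**Lemma 4.** *Let $\epsilon\le1.04$. For measurable $h:\mathbb R\to[-1,1]$ put $y=\int h\phi$, $u=\sqrt{\pi/2}\int xh\phi$ and $w=\sqrt{\pi/2}\int|x|h\phi$. Then*
$$u^2\le(1+ty)(1-ty+2tw)-\frac{ty^2}{500}.$$

Apply this to $h_i$. Since $S_i^2=I_\epsilon u_i^2/(1+ty_i)^2$, we get
$$\frac{S_i^2}{I_\epsilon}\le1+\frac{2t(w_i-y_i)}{1+ty_i}-\frac{ty_i^2}{2000}.$$
By (4), the middle term equals $2\big(\sqrt{\pi/2}\;\mathbb E[\,|X_i-\theta|\mid\theta,T]-1\big)$, which has mean zero. Hence
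$$\mathbb ES_i^2\le I_\epsilon\big(1-t\,\mathbb Ey_i^2/2000\big).$$
By Lemma 3, no procedure has variance below $1/I_\epsilon$, and every efficient procedure satisfies
$$\frac1n\sum_{i=1}^n\mathbb Ey_i^2\longrightarrow0.\tag{5}$$

For a sequential procedure, use Lemma 2 with $M=1-t$, together with
$$\psi\Big(\frac{b_i}{1-t}\Big)=\int_0^{ty_i}\frac{x\,dx}{(1+x)^2}\le\frac{t^2y_i^2}{2(1-t)^2}.\tag{6}$$
Then (5) gives $\mathrm{MI}(\theta;T)=o(n)$, contradicting (3). This proves part 1 of Theorem 1.

#### 2.1.4 The extremal function

In view of (5), we want an admissible function that vanishes at $s^*$ and is as small as possible at $(1,1)$. We build it from functions for which (A3) is an equality and which are affine on one line through $s^*$. For $z\in[0,1]$, these are
$$U_z(a,b)=\log\ell_z(a,b)-\alpha(z)(a-1-t)-\beta(z)(b-1+t),$$
$$\ell_z(a,b)=\frac{za}{1+t}+\frac{(1-z)b}{1-t}.$$
The coefficients are chosen so that the envelope of the $U_z$ has zero normal derivative on the sides $a=1$ and $b=1$. Let $z_0=p^{1-t}$, so that $1-z_0=q^{1+t}$, and set
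$$\begin{aligned}
\alpha(z)&=1-(1-z)^{1/(1+t)},&\quad\kappa(z)&=e^\epsilon\,\frac{\alpha(z)}{1-\alpha(z)}\,\frac{1-z}z&&\quad(z\le z_0),\\
\beta(z)&=1-z^{1/(1-t)},&\quad\kappa(z)&=e^\epsilon\,\frac{1-\beta(z)}{\beta(z)}\,\frac{1-z}z&&\quad(z\ge z_0).
\end{aligned}\tag{7}$$
The values $\kappa(0)$ and $\kappa(1)$ are defined by continuity. Equation (1) makes the two lines fit together: $\alpha(z_0)=p$, $\beta(z_0)=q$, and both give the same value $\kappa_0=\kappa(z_0)$. Extend $\alpha$ and $\beta$ continuously to all of $[0,1]$ by requiring $\beta'=-\kappa\alpha'$. Finally, define
$$V_{\rm eff}(a,b)=\begin{cases}C_{\rm eff}-p\,\psi(a)-q\,\psi(b),&a/b\le\kappa_0,\\[2pt] \min\{U_z(a,b):\kappa(z)\le a/b\},&a/b\ge\kappa_0.\end{cases}\tag{8}$$
The next lemma is proved in Appendix A.2.

**Lemma 5.** *For every $\epsilon>0$, the function $V_{\rm eff}$ is well defined, continuous and admissible on $\Delta$, and $V_{\rm eff}(1,1)=C_{\rm eff}$.*

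The $U_z$ are uniformly Lipschitz on $\Delta$ and vanish at $s^*$. Also $|b_i-(1-t)|\le t|y_i|$. By (A2), there is thus a constant $c=c(\epsilon)$ with
$$V_{\rm eff}(a_i,b_i)\ge V_{\rm eff}(e^\epsilon b_i,b_i)\ge-c|y_i|.$$
For an efficient procedure, Lemma 1 and (5) now give $\mathrm{MI}(\theta;T)\le(C_{\rm eff}+o(1))n$. Together with (3), this proves part 3 of Theorem 1.

### 2.2 The matching procedures

#### 2.2.1 Reformulation as a control problem

A **plan** on $D\in\{\Delta,\Gamma\}$ is a finite rooted tree whose nodes carry states in $D$. Each inner node, with state $s=(a,b)$, is of one of three kinds.

* A *split* has children $s_j$, chosen with probabilities $\pi_j>0$, where $\sum_j\pi_js_j=s$.
* A *relaxation* has one child $(a',b')$, where $a'\ge a$ and $b'\le b$.
* A *query* moves to the child $\xi s$, where $\xi$ is a nonconstant random variable with finitely many values and mean $1$. Its *gain* is $\mathbb E[-\log\xi]>0$.

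The **value** of a plan is the expected sum of the gains along the random path from the root. Let $V^*_D(s)$ be the supremum of the values of plans on $D$ with root $s$.

By induction on the depth of a plan, every nonnegative admissible function on $D$ dominates $V_D^*$. In particular, $0\le V_D^*\le V_{\rm full}$. Moreover, $V_D^*$ is itself admissible. Indeed, attaching nearly optimal plans to the children of a split, a relaxation or a query gives (A1), (A2) or (A3), respectively.

To bound $V_D^*$ from below, call a continuous function $V$ **tight** on $D$ if each $s\in D$ has at least one of the following properties.

* (T1) $V(s)=0$.
* (T2) One of the directions $(1,0)$ and $(0,-1)$ leads from $s$ into $D$, and the one-sided derivative of $V$ in that direction is $0$.
* (T3) For $\xi$ near $1$ we have $\xi s\in D$, and $V(\xi s)-\log\xi$ is affine in $\xi$ up to $o(|\xi-1|^2)$.
* (T4) $V$ is affine on a nondegenerate segment in $D$ with midpoint $s$.

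**Lemma 6.** *If $V$ is tight on $D$, then $V^*_D\ge V$.*

*Proof.* A finite concave function on a polytope is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Let $g(a,b)=a^2+(2-b)^2$ and $\eta>0$. Then $H=V-V_D^*+\eta g$ attains its maximum at some $s\in D$.

Property (T2) cannot hold at $s$. In the given direction $-V_D^*$ does not decrease and $g$ has positive derivative, so $H$ would increase.

Nor can (T3) or (T4) hold. Along the given line, $V-V_D^*$ would be convex up to a term of smaller than second order, by (A3) or (A1). Since $g$ has positive second derivative, small symmetric second differences of $H$ at $s$ would be positive.

Hence $V(s)=0$, and $V-V_D^*\le H\le H(s)\le\eta\max_D g$ on $D$. Let $\eta\to0$. ∎

The function $V_{\rm full}$ is tight on $\Delta$. It satisfies (T1) at $(e^\epsilon,1)$ and $(1,e^{-\epsilon})$, (T2) on the rest of the sides $a=1$ and $b=1$, and (T3) elsewhere. The corresponding fact for the square is proved in Appendix A.3.

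**Lemma 7.** *$V_{\rm eff}$ is tight on $\Gamma$.*

By (A2), $V_{\rm eff}\ge V_{\rm eff}(s^*)=0$ on $\Gamma$. We conclude that
$$V_\Delta^*(1,1)=C_{\rm full},\qquad V_\Gamma^*(1,1)=C_{\rm eff}.\tag{9}$$
A relaxation into the interior of $\Gamma$ followed by any query shows that $C_{\rm eff}>0$.

For sequential protocols we use the following plan. Relax from $(1,1)$ to $(e^\epsilon M_\epsilon,M_\epsilon)$, and make one query with $\xi\in\{1/M_\epsilon,\,e^{-\epsilon}/M_\epsilon\}$. Its value is $\mathbb E[-\log\xi]=\mathbb E\psi(\xi)=C_{\rm seq}$. This also shows that $C_{\rm seq}\le V_{\rm full}(e^\epsilon M_\epsilon,M_\epsilon)<C_{\rm full}$.

#### 2.2.2 From a plan to a search

Partition $\mathbb R$ into cells of length $n$, with a uniformly distributed public shift. For $n\ge2$, at most $3e^{\rho n}$ cells meet $\Theta_n$.

**Lemma 8.** *Fix a plan with root $(1,1)$ and value $C$. Let $n'/n\to\gamma$, where $\gamma C>\rho$. There is a protocol for $n'$ agents that selects a cell and has the following properties.*

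1. *Each agent follows a path in the plan and sends one message at each split or query on it.*
2. *For every transcript, if an agent ends at a leaf with state $(a,b)$, the likelihood of her messages is proportional to a function $r(x)$ with $b\le r\le a$ on $\mathbb R$ and $r=1$ on the selected cell.*
3. *If all inputs lie in one cell that meets $\Theta_n$, that cell is selected with probability $1-o(1)$, uniformly in the shift and the inputs.*

*Proof.* The analyst maintains a set of *live* cells, initially those that meet $\Theta_n$. All agents start at the root. Nodes are processed one at a time, parents before children, and all agents at the current node take part.

We preserve the following invariant. An agent at a node with state $(a,b)$ has likelihood proportional to a publicly known function $r$, with $b\le r\le a$ everywhere and $r=1$ on the live cells. It holds at the root. It is unaffected by relaxations and by discarding live cells.

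*Splits.* Write $s_j=(a_j,b_j)$. Let $g_j$ be the piecewise linear function on $[b,a]$ with $g_j(b)=b_j$, $g_j(1)=1$ and $g_j(a)=a_j$. This is well defined because $a=1$ forces all $a_j=1$, and likewise for $b$. We have $\sum_j\pi_jg_j(r)=r$. An agent with input $x$ publishes $j$ with probability $\pi_jg_j(r(x))/r(x)$ and moves to child $j$. Her new function is $g_j\circ r$, which satisfies the invariant.

*Queries.* Fix $\lambda<\gamma$ with $\lambda C>\rho$. Let $\omega$ be the gain of the node multiplied by the probability that the plan reaches it. These numbers sum to $C$ over all queries. Divide the live cells into $K=\lceil e^{\lambda\omega n}\rceil$ groups, possibly empty, whose sizes differ by at most one.

Suppose that $\xi$ takes the distinct values $\xi_l$ with probabilities $\pi_l$. Let $\chi$ be the function on $\mathbb R/\mathbb Z$ that equals $1/\xi_l$ on an arc of length $\pi_l\xi_l$. These arcs fill the circle, and $\int\chi=1$. Since $\xi_l s\in\Delta$, we have $b\le\chi\le a$.

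Take fresh independent uniform public shifts $\tau_{ij}\in\mathbb R/\mathbb Z$. If the input of agent $i$ lies in group $j$, she publishes $Y_i$ with density $\chi(\cdot-\tau_{ij})$. If it lies in no live cell, she publishes a uniform $Y_i$. The analyst keeps a nonempty group $\hat\jmath$ that maximizes
$$L_j=\prod_i\chi(Y_i-\tau_{ij}),$$
where the product is over the agents at the node. Agent $i$ moves to the child with $\xi=1/\chi(Y_i-\tau_{i\hat\jmath})$.

Her likelihood is now proportional to $\chi(Y_i-\tau_{ij})$ on group $j$ and to $r(x)$ elsewhere. All these values lie in $[b,a]$. After multiplication by $\xi$ they lie in $[\xi b,\xi a]$ and equal $1$ on group $\hat\jmath$. So the invariant holds, whether or not $\hat\jmath$ is correct.

The product of the numbers $K$ is at least $e^{\lambda Cn}$. For large $n$, exactly one cell therefore survives. This proves properties 1 and 2.

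For property 3, consider the run in which the correct group is always kept. The actual run agrees with it until the first error. In this run the agents follow independent paths with the probabilities of the plan. At a given query, the law of large numbers gives $n^{-1}\log L_j\to\gamma\omega$ in probability for the correct group $j$.

For a wrong group $j'$, the shifts $\tau_{ij'}$ are independent of the earlier history and of the $Y_i$, so $L_{j'}$ has mean $1$. Fix $\lambda'\in(\lambda,\gamma)$. By Markov's inequality, some wrong group has $L_{j'}\ge e^{\lambda'\omega n}$ with probability at most $Ke^{-\lambda'\omega n}\to0$. There are finitely many queries, and these bounds do not depend on the shift of the cells or on the inputs. ∎

#### 2.2.3 The estimator

Let $\theta=\theta_n\in\Theta_n$ be arbitrary. With probability $1-o(1)$, we have $\max_i|X_i-\theta|\le\sqrt n$, and $\theta$ is farther than $\sqrt n$ from every cell boundary. Then all observations lie in the cell of $\theta$.

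**First stage.** Run the search of Lemma 8. It selects the cell of $\theta$ with probability $1-o(1)$. It is $\epsilon$-LDP because $a\le e^\epsilon b$ on $\Delta$.

**Second stage.** Bisect the selected cell $\lceil2\log_2n\rceil$ times. At each step, $\lceil\sqrt n\rceil$ new agents apply the sign mechanism at the current midpoint, and their majority chooses the half. This uses $n_1=o(n)$ agents. Let $\tilde\theta$ be the midpoint of the last interval, whose length is at most $1/n$.

If a midpoint is at least $n^{-1/8}$ away from $\theta$, Hoeffding's inequality bounds the probability of a wrong choice by $\exp(-cn^{1/4})$, with $c=c(\epsilon)>0$. When the correct cell was selected and no such error occurs, $\theta$ stays within $n^{-1/8}$ of the current interval. Hence $\tilde\theta-\theta\to0$ in probability.

**Third stage.** We collect $n_2$ signs in one of two ways.

* *For Theorem 2,* take a plan of value $C>\rho$, either from (9) on $\Delta$ or the sequential plan. Choose $\gamma\in(\rho/C,1)$ and $n'=\lfloor\gamma n\rfloor$. The remaining $n_2=n-n'-n_1$ agents apply the sign mechanism at $\tilde\theta$. With the sequential plan, every agent speaks once.
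* *For Theorem 1,* take a plan on $\Gamma$ of value larger than $\rho$, which exists by (9). Let $n'=n_2=n-n_1$. Each agent of the first stage applies the sign mechanism at $\tilde\theta$ if her input lies in the selected cell, and publishes a fair sign otherwise. By Lemma 8, her total likelihood is proportional to $1\pm t$ on the cell and to $r(x)\in[1-t,1+t]$ off it. The protocol is therefore $\epsilon$-LDP for all inputs.

Let $\bar Z$ be the average of these signs. We use the update of Kalinin and Steinberger,
$$\hat\theta_n=\tilde\theta-\Phi^{-1}\Big(\frac12-\frac{\bar Z}{2t}\Big)\quad\text{if }|\bar Z|<t,\qquad\hat\theta_n=\tilde\theta\quad\text{otherwise}.$$

Compare this with an ideal experiment in which the second stage starts from the cell of $\theta$ and all $n_2$ agents use the sign mechanism. The two experiments can be coupled so that their estimates agree with probability $1-o(1)$.

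In the ideal experiment, $\tilde\theta$ is independent of the data of these $n_2$ agents. Given $\tilde\theta$, their signs are i.i.d. with mean $t(1-2\Phi(\tilde\theta-\theta))$, which tends to $0$ in probability. Their variance is at least $1-t^2$. The Berry–Esseen theorem, applied conditionally, gives
$$\sqrt{n_2}\Big(\frac12-\frac{\bar Z}{2t}-\Phi(\tilde\theta-\theta)\Big)\xrightarrow{d}N\Big(0,\frac1{4t^2}\Big).$$
Since $(\Phi^{-1})'(1/2)=\sqrt{2\pi}$, the mean value theorem yields $\sqrt{n_2}(\hat\theta_n-\theta)\xrightarrow{d}N(0,1/I_\epsilon)$.

The first version thus has variance $1/((1-\gamma)I_\epsilon)$ at $\rho$, and the second has variance $1/I_\epsilon$. The number of messages per agent is at most the depth of the plan plus one. This completes the proofs of Theorems 1 and 2. ∎

Theorem 3 is proved in Appendix A.4.

## 3 Discussion

The sign mechanism exhausts the privacy constraint between inputs on opposite sides of $\theta$. It leaves room in the constraint between inputs near $\theta$ and inputs far away. A fully interactive protocol can spend that room before $\theta$ is known, and it can extract up to $C_{\rm eff}$ nats per agent from it. At $\epsilon=1$ this is about one binary digit of $\theta$ for every twelve agents. A sequential protocol cannot use this room at any positive rate.

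Our results are asymptotic and concern convergence in distribution. They do not control the mean squared error, which on exponential ranges is sensitive to rare search errors. The random codes in Lemma 8 are not computationally efficient. We do not determine what happens exactly at $C_{\rm eff}$, $C_{\rm seq}$ or $C_{\rm full}$, nor the best fully interactive variance between $C_{\rm eff}$ and $C_{\rm full}$.

The restriction $\epsilon\le1.04$ enters only through Lemma 4. The construction attains the variance of the sign mechanism for every $\epsilon>0$ and every $\rho<C_{\rm eff}$.

## A Appendix

### A.1 Proof of Lemma 4

We have $t\le\tanh0.52<0.478$. Replacing $h(x)$ by $h(-x)$ if necessary, assume that $u\ge0$. On $(0,\infty)$ consider the two functions
$$(1-h(x))\phi(x)\qquad\text{and}\qquad(1+h(-x))\phi(x).$$
Let $m_+$ and $m_-$ be their integrals. Let $\sigma_+$ and $\sigma_-$ be their first moments multiplied by $\sqrt{\pi/2}$. Both functions take values in $[0,\sqrt{2/\pi}]$, so $\sigma_\pm\ge\pi m_\pm^2/4$. With $\sigma=\sigma_++\sigma_-$,
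$$y=m_--m_+,\qquad w=\sigma_--\sigma_+,\qquad u=1-\sigma .$$
In particular, $\sigma\in[0,1]$. We must show that
$$L:=(1+ty)(1-ty+2tw)-u^2=\sigma(2-\sigma)-t^2y^2+2tw(1+ty)$$
is at least $ty^2/500$.

**Case $y\ge0$.** Here $m_-\ge y$, so $w=2\sigma_--\sigma\ge\pi y^2/2-\sigma$. The resulting lower bound on $L$ is concave in $\sigma$, so it suffices to check $\sigma=0$ and $\sigma=1$. At $\sigma=0$ it is at least $(\pi-t)ty^2$. At $\sigma=1$ it is at least
$$1-2t-2t^2y+(\pi-t)ty^2\ \ge\ 1-2t-\frac{t^3}{\pi-t}\ >\ 0.044-0.042=\frac1{500}.$$

**Case $y=-\eta<0$.** Here $\sigma\ge\sigma_+\ge\pi\eta^2/4$ and $w\ge-\sigma$, so
$$L\ge\sigma\,(2-\sigma-2t+2t^2\eta)-t^2\eta^2 .$$
This bound is again concave in $\sigma$. At $\sigma=1$ it is at least $1-2t>0.044$. At $\sigma=\pi\eta^2/4$, the bracket is a concave function of $\eta\in[0,1]$. It is at least $1$ at $\eta=0$ and at least $3/2-\pi/4>0.7$ at $\eta=1$. The bound is then at least $(0.7\pi/4-1/4)\eta^2>\eta^2/4$. ∎

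### A.2 Proof of Lemma 5

**The constant $p$.** The function $x^{1-t}+(1-x)^{1+t}-1$ vanishes at $0$ and $1$. It is positive near $0$ and negative near $1$. Its second derivative is strictly increasing, so it has at most three zeros in $[0,1]$. Hence (1) has exactly one solution in $(0,1)$.

**The function $\kappa$.** From (7),
$$\frac{\kappa(z)}{e^{\epsilon}}=1-\frac{1-(1-z)^{t/(1+t)}}z\quad(z\le z_0),\qquad\frac{e^\epsilon}{\kappa(z)}=1+\frac{z^{-t/(1-t)}-1}{1-z}\quad(z\ge z_0).$$
The two fractions on the right are power series with positive coefficients, in $z$ and in $1-z$ respectively. So $\kappa'<0$ on $[0,z_0]$ and $\kappa'>0$ on $[z_0,1]$, with one-sided derivatives at $z_0$. The end values are $\kappa(0)=1/(1-t)$ and $\kappa(1)=1+t$.

For $a/b\ge\kappa_0$, the *feasible set* $\{z:\kappa(z)\le a/b\}$ is therefore an interval $[z_-,z_+]$ containing $z_0$. Its endpoints are Lipschitz functions of $a/b$.

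Bernoulli's inequality gives
$$z<(1+t)\alpha(z)\quad(0<z\le z_0),\qquad 1-z>(1-t)\beta(z)\quad(z_0\le z<1).\tag{10}$$
In particular,
$$\kappa_0=\frac{(1+t)p}{z_0}\cdot\frac{1-z_0}{(1-t)q}>1,$$
so $V_{\rm eff}(1,1)=C_{\rm eff}$.

**Continuity.** By concavity of the logarithm,
$$\log\ell_{z_0}(a,b)\ge p\log\frac{z_0a}{(1+t)p}+q\log\frac{(1-z_0)b}{(1-t)q},$$
with equality when $a/b=\kappa_0$. Substituting $z_0=p^{1-t}$ and $1-z_0=q^{1+t}$ gives
$$U_{z_0}(a,b)\ge C_{\rm eff}-p\,\psi(a)-q\,\psi(b),\tag{11}$$
with the same equality case. So the two formulas in (8) agree where both apply, and $V_{\rm eff}$ is continuous.

**The minimizer.** Let $d(z)=(1+t)(1-z)+(1-t)z\kappa(z)$. By (7),
$$d=\frac{(1+t)(1-z)}{1-\alpha}\quad(z\le z_0),\qquad\frac d\kappa=\frac{(1-t)z}{1-\beta}\quad(z\ge z_0).$$
Differentiating the formulas for $\alpha$ and $\beta$ in (7), and using $\beta'=-\kappa\alpha'$, we find $\alpha'=1/d$ and $\beta'=-\kappa/d$ on all of $[0,1]$. Comparing coefficients of $a$ and $b$ shows that
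$$d\,\partial_z\ell_z+\big(1+t-\kappa(1-t)\big)\ell_z=a-\kappa b.$$
These identities give the factorization
$$\partial_zU_z(a,b)=\frac{\big(a-\kappa(z)b\big)\big(1-\ell_z(a,b)\big)}{d(z)\,\ell_z(a,b)}.\tag{12}$$

Let $s=(a,b)$ with $\kappa_0\le a/b<e^\epsilon$. Then $\ell_z(s)$ is strictly decreasing in $z$. Let $\zeta(s)\in\mathbb R$ solve $\ell_\zeta(s)=1$. The first factor in (12) is nonnegative on the feasible set. So the minimum in (8) is attained at the projection $z(s)$ of $\zeta(s)$ onto $[z_-,z_+]$. The map $s\mapsto z(s)$ is locally Lipschitz.

**Proof of (A3).** The feasible set is constant on each ray $\{\xi s\}$. Each $U_z(\xi s)-\log\xi$ is affine in $\xi$, and the same holds for the first formula in (8). A minimum of affine functions is concave.

**Proof of (A1).** Let $s$ be an interior point of $\Delta$ with $a/b\ge\kappa_0$, and let $z=z(s)$. For $s'=(a',b')$ with $\delta=|s'-s|\to0$, we claim that
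$$V_{\rm eff}(s')\le U_z(s')+O(\delta^3).\tag{13}$$
This is clear if $z$ is feasible at $s'$. Otherwise, for small $\delta$, we must have $\kappa(z)=a/b>a'/b'$. There are three cases.

* If $z=z_0$, then (13) follows from (11).
* If $z<z_0$, then $z=z_-(s)\ge\zeta(s)$, so $\ell_z(s)\le1$. Let $z'=z_-(s')$, so that $0<z'-z=O(\delta)$. Evaluate (12) at $s'$ for parameters in $[z,z']$. The first factor is nonpositive and $O(\delta)$, and the second is at least $-O(\delta)$. Integration gives $V_{\rm eff}(s')\le U_{z'}(s')\le U_z(s')+O(\delta^3)$.
* If $z>z_0$, then $z=z_+(s)$ and $\ell_z(s)\ge1$. Let $z'=z_+(s')$, so that $0<z-z'=O(\delta)$. On $[z',z]$ the first factor is nonpositive and $O(\delta)$, and the second is at most $O(\delta)$. Integration gives the same bound.

The function $U_z$ is concave and equals $V_{\rm eff}$ at $s$. By (13), the upper symmetric second derivative of $V_{\rm eff}$ at $s$ is nonpositive in every direction. This also holds where $a/b<\kappa_0$. A continuous function on an interval whose upper symmetric second derivative is everywhere nonpositive is concave. Hence $V_{\rm eff}$ is concave in the interior of $\Delta$, and on $\Delta$ by continuity.

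**Proof of (A2).** By concavity, it suffices to show that $V_{\rm eff}$ does not increase under a small step from the side $a=1$ in direction $(1,0)$, or from the side $b=1$ in direction $(0,-1)$. This is clear where $a/b<\kappa_0$.

Let $s=(1,b)$ with $\kappa_0\le1/b<e^\epsilon$, and let $z=z_-(s)$. If $b>1-t$, then $z>0$ and $\kappa(z)=1/b$. By (7), this is equivalent to
$$\frac{z}{(1+t)\ell_z(s)}=\alpha(z).$$
So $\partial_aU_z(s)=0$, and $\ell_z(s)\le1$ by (10). If $b\le1-t$, then $z=0$. In that case $\ell_0(s)\le1$ and $U_0$ does not depend on $a$.

In both cases $z(s)=z$ and $\partial_aU_z(s)=0$. The value $z$ remains feasible when $a$ increases, so
$$V_{\rm eff}(a,b)\le U_z(a,b)\le U_z(1,b)=V_{\rm eff}(1,b).$$

Now let $s=(a,1)$ with $\kappa_0\le a<e^\epsilon$, and let $z=z_+(s)$. If $a<1+t$, then $z<1$ and $\kappa(z)=a$, which is equivalent to
$$\frac{1-z}{(1-t)\ell_z(s)}=\beta(z).$$
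So $\partial_bU_z(s)=0$, and $\ell_z(s)\ge1$ by (10). If $a\ge1+t$, then $z=1$. In that case $\ell_1(s)\ge1$ and $U_1$ does not depend on $b$. Again $z(s)=z$, this value remains feasible when $b$ decreases, and $V_{\rm eff}(a,b)\le V_{\rm eff}(a,1)$. ∎

### A.3 Proof of Lemma 7

We use the notation of Appendix A.2.

**The sides through $s^*$.** We have $V_{\rm eff}(s^*)=0$. On the rest of the side $a=1+t$, the value $\zeta=1$ is feasible, so $V_{\rm eff}=U_1=0$. On the rest of the side $b=1-t$, the value $\zeta=0$ is feasible, so $V_{\rm eff}=U_0=0$. Thus (T1) holds.

**The other boundary points.** These lie on $a=1$ or $b=1$. If $a/b<\kappa_0$, then (T2) follows from $\psi'(1)=0$.

Otherwise, the proof of (A2) shows that $z=z(s)$ satisfies $\kappa(z)=a/b$ and that $U_z$ has zero normal derivative at $s$. Move a distance $\delta$ in the inward normal direction, to $s'$. Then $z(s')-z=O(\delta)$, and between these two parameters the first factor in (12) is $O(\delta)$. Hence $V_{\rm eff}(s')=U_z(s')+O(\delta^2)$, which gives (T2).

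**Interior points.** If $a/b\le\kappa_0$, then (T3) holds with no error term. Otherwise, note that $\zeta(s)\in(0,1)$ in the interior of $\Gamma$, and distinguish three cases.

* Suppose that $\zeta(s)\notin[z_-,z_+]$. Then $z(\xi s)$ is constant for $\xi$ near $1$, and (T3) holds.
* Suppose that $\zeta(s)\in\{z_-,z_+\}$. Then $\kappa(\zeta(s))=a/b$, so both factors in (12) vanish at $(z(s),s)$. Since $z(\xi s)-z(s)=O(|\xi-1|)$, we get $V_{\rm eff}(\xi s)=U_{z(s)}(\xi s)+O(|\xi-1|^3)$. Again (T3) holds.
* Suppose that $\zeta(s)\in(z_-,z_+)$. On the line $\ell_{\zeta(s)}=1$, the minimizer remains $\zeta(s)$ near $s$. The function $U_{\zeta(s)}$ is affine on this line, so (T4) holds. ∎

### A.4 Proof of Theorem 3

The left inequality follows from Section 2.2.3 with the sequential plan, by letting $\gamma\downarrow\rho/C_{\rm seq}$.

For the right inequality, consider functions $|h|\le1$ with $\int h\phi=y$, where $|y|<1$. Among them, $\int xh\phi$ is maximized by $h=\operatorname{sgn}(\cdot-c)$ with $y=1-2\Phi(c)$, and the maximum is $2\phi(c)$. We use the classical bound
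$$\phi(c)^2\le\frac2\pi\,\Phi(c)(1-\Phi(c)),\qquad c\in\mathbb R$$
(see Kipnis and Duchi, 2022, Section II). By symmetry it gives $(\int xh\phi)^2\le\frac2\pi(1-y^2)$, which also holds for $|y|=1$. Hence, by (4),
$$S_i^2\le\frac{I_\epsilon(1-y_i^2)}{(1-t)^2}.$$

Suppose that a sequential procedure has variance $v$ at $\rho$, and put $\bar y_n^2=\frac1n\sum_i\mathbb Ey_i^2$. Lemma 3 gives the first inequality below. Lemma 2, (3) and (6) give the second:
$$\frac1{I_\epsilon v}\le\frac{1-\bar y_n^2}{(1-t)^2}+o(1),\qquad\frac{2\rho}{t^2}\le\frac{\bar y_n^2}{(1-t)^2}+o(1).$$
Adding them proves the claim. ∎

### A.5 The high-privacy limits

As $\epsilon\to0$, we have $t\sim\epsilon/2$ and $\psi(1+x)\sim x^2/2$ for $x\to0$. This gives $C_{\rm seq}\sim\epsilon^2/8$ and $C_{\rm full}\sim\epsilon^2/4$.

Uniformly for $p$ in compact subsets of $(0,1)$,
$$\frac{p^{1-t}+q^{1+t}-1}{t}=q\log q-p\log p+\frac t2\big(p\log^2p+q\log^2q\big)+O(t^2).$$
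The leading term changes sign at $p=1/2$, so the unique solution of (1) tends to $1/2$. At this solution, $q\log q-p\log p=-\frac t2\log^22+o(t)$. Therefore
$$C_{\rm eff}=\frac{t^2}2\big(1-\log^22\big)+o(t^2)\sim\big(1-\log^22\big)\frac{\epsilon^2}8 .$$
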